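\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the restricted isometry property\\
for compressive spectral collocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Brugiapaglia's theorem that the
compressive spectral collocation matrix of the diffusion equation has the
restricted isometry property. The hypotheses, the number of collocation points,
and the failure probability are those of the original statement. The original
proof quotes a sampling theorem for matrices with bounded entries, whose known
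proofs rely on chaining. We prove such a theorem directly from Hoeffding's
inequality. The coordinates of a vector are sorted by size, up to a factor of
four. On each group, their squares are written exactly as the expected product
of two independent random averages of columns. Since this representation has no
bias, it never has to be refined.
\end{abstract}

\section{Introduction}

Compressive Sensing (CS) recovers a sparse vector from far fewer linear
measurements than the vector has entries. The usual certificate for recovery is
the restricted isometry property of the measurement matrix. Brugiapaglia
\cite{B18} applied this principle to the diffusion equation on $(0,1)^d$, by
expanding the solution in $N$ sine functions and enforcing the equation at $m$
random grid points. His main result \cite[Theorem~4]{B18} concerns slowly
varying diffusion coefficients. It gives the restricted isometry property of
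order $s$, with probability at least $1-N^{-\ln^3(s)}$, for $m$ of order
$2^d\varepsilon^{-2}s\ln^3(s)\ln(N)$. Here $\varepsilon$ is the distortion
allowed for the sampling.

The proof in \cite{B18} bounds the spectrum and the entries of the full
collocation matrix. It then quotes a general sampling theorem
\cite[Theorem~1.21]{B16}, which carries nearly all of the difficulty. In this
paper we prove the whole result, sampling step included, by an elementary
argument.

\subsection{Main contributions}

The sampling step compares $\sum_i f_i^2$ with its mean, uniformly over convex
combinations $f$ of the signed columns of a random matrix. Earlier proofs
approximate $f$ by vectors with short descriptions. To reach accuracy
$\varepsilon$ at cost $\varepsilon^{-2}$, they pass through a chain of finer and
finer approximations. We use instead the identity
\[
f_i^2=\E[a_ib_i],
\]
where $a$ and $b$ are independent random averages of signed columns, each with
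mean $f$. The identity is exact however short the averages are, so the noise in
$a_i$ and $b_i$ may be as large as $f_i$ itself. This leads to the following
results.

\begin{enumerate}
\item In Theorem~\ref{thm:sampling}, we prove a sampling inequality for matrices
with independent bounded rows. The proof has no telescoping sum, no entropy
integral, and no concentration inequality for suprema. The accuracy
$\varepsilon$ does not appear in it.
\item In Theorem~\ref{thm:main}, we deduce \cite[Theorem~4]{B18} at full
strength.
\item In Section~\ref{sec:sharper}, which the main proof does not use, we combine
our argument with a construction from \cite{BIK1,BIK2} and replace $\ln^3(s)$ by
$\ln(s)$.
\end{enumerate}

\subsection{Literature review}

The restricted isometry property of subsampled bounded orthogonal matrices goes
back to Cand\`es and Tao \cite{CT}. The standard proof is due to Rudelson and
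Vershynin \cite{RV}; see also \cite{CGV} and \cite[Chapter~12]{FR}. It combines
symmetrization, Dudley's entropy integral, two covering estimates, and a
Talagrand-type concentration inequality. Dirksen \cite{D} dispenses with the last
ingredient by using tail bounds for generic chaining.

The work closest to ours is that of Haviv and Regev \cite{HR}, which follows
Bourgain \cite{Bo} in using only elementary tools. Their simpler analysis costs a
factor $\varepsilon^{-4}$, which is too much for the theorem considered here.
Their improved analysis reaches $\varepsilon^{-2}$, up to logarithms, by running
a telescoping chain inside each approximate level set of $f$. Brugiapaglia,
Dirksen, Jung, and Rauhut \cite{BDJR} develop this method through generic
chaining for bounded Riesz systems. Their theorem implies the sampling step of
\cite{B18} and has essentially the strength of Theorem~\ref{thm:sampling}.

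More recently, Burstein, Iosevich, and Krause \cite{BIK2} removed one more
logarithm by an entropic descent. For unitary matrices with entries of equal
modulus, their number of rows is of order
$\varepsilon^{-5}s\ln(2s/\varepsilon)\ln(2eN/s)$.

Several of our ingredients are borrowed. Random averages of columns are Maurey's
empirical method \cite{P}. Using them to sort coordinates by size comes from
\cite{Bo,HR}, and the comparison with an independent sample comes from
\cite{VC}. Averaging a union bound over Maurey's samples appears in the margin
theory of boosting \cite{SFBL}. Perturbing the arguments of a multilinear form
independently is a familiar device in PAC-Bayesian proofs \cite{A,Zh}. What we
believe to be new is Lemma~\ref{lem:block}, which matches the size of the
perturbation to the level set, and its use in place of chaining.

\subsection{Outline of the paper}

Section~\ref{sec:CS} contains the entire probabilistic argument.
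Section~\ref{sec:method} recalls the collocation matrices of \cite{B18}.
Section~\ref{sec:theory} proves the main theorem and then discusses the sharper
sampling rate. Section~\ref{sec:conclusions} concludes.

\section{Elements of compressive sensing}
\label{sec:CS}

We write $[n]:=\{1,\ldots,n\}$, and $f_I$ denotes the restriction of a vector $f$
to a set $I$ of coordinates. A vector with at most $s$ nonzero entries is called
$s$-sparse.

\subsection{Restricted isometries and random sampling}

\begin{definition}
A matrix $A\in\mathbb{R}^{m\times N}$ has the \emph{restricted isometry property
of order $s$ and constant $\delta$} if $1-\delta\le\|Av\|_2^2\le1+\delta$ for
every $s$-sparse $v\in\mathbb{R}^N$ with $\|v\|_2=1$.
\end{definition}

Such vectors satisfy $\|v\|_1\le\sqrt{s}$, and sparsity will be used only through
this bound. Throughout this section, we fix $u>0$ and set
\begin{equation}
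\label{eq:Lambda}
L:=\lceil 9\ln(2m)\rceil,\qquad \Lambda:=\sqrt{L^2\ln(2N)+u}.
\end{equation}
Note that $4^L\ge m$ and $\Lambda\ge2$.

\begin{theorem}
\label{thm:sampling}
Let $Y$ be a random $m\times N$ matrix with independent rows and entries in
$[-1,1]$. Then, with probability at least $1-3e^{-u}$,
\[
\Bigl|\,\|Yv\|_2-\bigl(\E\|Yv\|_2^2\bigr)^{1/2}\Bigr|\le31\Lambda\|v\|_1,
\quad\forall v\in\mathbb{R}^N.
\]
\end{theorem}

The only result we quote is Hoeffding's inequality \cite{H}: if $Z_1,\ldots,Z_k$
are independent and $|Z_i|\le h_i$, then
\begin{equation}
\label{eq:hoeffding}
\mathbb{P}\Bigl\{\Bigl|\sum_{i=1}^k(Z_i-\E Z_i)\Bigr|>\|h\|_2\sqrt{2z}\Bigr\}
\le2e^{-z},\quad\forall z>0.
\end{equation}

\subsection{Sums of squares with random signs}

In this subsection, $Y\in[-1,1]^{m\times N}$ is deterministic and
$\sigma_1,\ldots,\sigma_m$ are independent uniform signs. Let $y^1,\ldots,y^{2N}$
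be the columns of $Y$ and of $-Y$. Their convex hull is
\[
\mathcal{F}:=\{Yv:\|v\|_1\le1\}\subseteq[-1,1]^m.
\]
A \emph{$k$-average} is the mean of $k$ of the vectors $y^j$, with repetitions
allowed. There are at most $(2N)^k$ of them. Given $f\in\mathcal{F}$, write
$f=\sum_jx_jy^j$ for a probability vector $x$. Drawing the $k$ indices
independently according to $x$ gives a \emph{random $k$-average $a$ for $f$}. It
satisfies
\begin{equation}
\label{eq:moments}
\E a_i=f_i,\qquad \E a_i^2\le f_i^2+\frac1k,\quad\forall i\in[m].
\end{equation}

We first treat a set of coordinates on which $|f_i|$ is roughly constant.

\begin{lemma}
\label{lem:block}
Fix $I\subseteq[m]$, $\ell\in\mathbb{N}$, and $z>0$. With probability at least
$1-2e^{-z}$, every $f\in\mathcal{F}$ such that
\begin{equation}
\label{eq:flat}
2^{-\ell}\le|f_i|\le4\cdot2^{-\ell},\quad\forall i\in I,
\end{equation}
satisfies
\[
\Bigl|\sum_{i\in I}\sigma_if_i^2\Bigr|\le10\,\|f_I\|_2\sqrt{\ln(2N)+4^{-\ell}z}.
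\]
\end{lemma}

\begin{proof}
Let $k=4^\ell$. By \eqref{eq:hoeffding} and a union bound, with probability at
least $1-2e^{-z}$ all pairs $(a,b)$ of $k$-averages satisfy
\begin{equation}
\label{eq:pairs}
\Bigl|\sum_{i\in I}\sigma_ia_ib_i\Bigr|
\le\Bigl(\sum_{i\in I}a_i^2b_i^2\Bigr)^{1/2}\sqrt{4k\ln(2N)+2z}.
\end{equation}
Fix signs for which this holds. Given $f$ as in \eqref{eq:flat}, let $a$ and $b$
be independent random $k$-averages for $f$. By \eqref{eq:moments} and
\eqref{eq:flat},
\[
\E[a_ib_i]=f_i^2,\qquad
\E[a_i^2b_i^2]\le\Bigl(f_i^2+\frac1k\Bigr)^2\le\frac{25f_i^2}{k},
\quad\forall i\in I.
\]
Take the expectation of \eqref{eq:pairs} over $a$ and $b$, and apply Jensen's
inequality on both sides. This gives
$|\sum_{i\in I}\sigma_if_i^2|\le5\|f_I\|_2\sqrt{4\ln(2N)+2z/k}$, which implies
the claim.
\end{proof}

Up to a negligible remainder, the coordinates of any $f\in\mathcal{F}$ split into
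$L$ sets of this kind, each taken from a short list.

\begin{lemma}
\label{lem:signs}
With probability at least $1-e^{-u}$,
\[
\Bigl|\sum_{i=1}^m\sigma_if_i^2\Bigr|\le21\Lambda\|f\|_2,
\quad\forall f\in\mathcal{F}.
\]
\end{lemma}

\begin{proof}
Let $f\in\mathcal{F}$ and $\ell\in[L]$. By \eqref{eq:hoeffding}, a random
$L4^\ell$-average for $f$ differs from $f$ by more than $2^{-\ell-1}$ in some
coordinate with probability at most $2me^{-L/8}<1$. Hence we can fix, before
drawing the signs, an $L4^\ell$-average $g^\ell=g^\ell(f)$ with
\begin{equation}
\label{eq:approx}
\|f-g^\ell\|_\infty\le2^{-\ell-1}.
\end{equation}
Let $T_0:=\emptyset$ and $T_\ell:=\{i:|g^\ell_i|>3\cdot2^{-\ell-1}\}$. Then
\[
\{i:|f_i|>2\cdot2^{-\ell}\}\subseteq T_\ell\subseteq\{i:|f_i|>2^{-\ell}\},
\quad 0\le\ell\le L.
\]
Thus the sets $T_\ell$ increase with $\ell$, and $f$ satisfies \eqref{eq:flat} on
$I_\ell:=T_\ell\setminus T_{\ell-1}$. On the remainder $J:=[m]\setminus T_L$, we
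have $\|f_J\|_2\le2\cdot2^{-L}\sqrt{m}\le2$.

The set $I_\ell$ is determined by $g^\ell$ and, if $\ell>1$, by $g^{\ell-1}$. As
$f$ varies, it therefore takes at most $(2N)^{2L4^\ell}$ values. Apply
Lemma~\ref{lem:block} to each of them with $z=3L4^\ell\ln(2N)+u$. The total
failure probability is at most $2e^{-u}\sum_{\ell\ge1}(2N)^{-L4^\ell}\le e^{-u}$.
Outside the failure event, the Cauchy--Schwarz inequality gives, for every
$f\in\mathcal{F}$,
\begin{align*}
\Bigl|\sum_{i=1}^m\sigma_if_i^2\Bigr|
&\le\|f_J\|_2^2+10\sum_{\ell=1}^L\|f_{I_\ell}\|_2\sqrt{4L\ln(2N)+4^{-\ell}u}\\
&\le2\|f\|_2+10\|f\|_2\sqrt{4L^2\ln(2N)+u}
\;\le\;21\Lambda\|f\|_2.\qedhere
\end{align*}
\end{proof}

\subsection{From random signs to random rows}

What remains is the classical comparison with an independent sample.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
By homogeneity, we consider only vectors with $\|v\|_1\le1$. Let $Y'$ be an
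independent copy of $Y$, and let the signs $\sigma_i$ be independent of both.
Write
\[
\alpha:=\|Yv\|_2,\qquad\alpha':=\|Y'v\|_2,\qquad\mu:=(\E\alpha^2)^{1/2},
\]
all of which depend on $v$. Condition on $(Y,Y')$ and apply Lemma~\ref{lem:signs}
to both matrices. With probability at least $1-2e^{-u}$, for all $v$,
\[
\Bigl|\sum_{i=1}^m\sigma_i\bigl((Yv)_i^2-(Y'v)_i^2\bigr)\Bigr|
\le21\Lambda(\alpha+\alpha')\le30\Lambda\sqrt{\alpha^2+\alpha'^2}.
\]
Exchange the $i$-th rows of $Y$ and $Y'$ whenever $\sigma_i=-1$. The new pair has
the same law as $(Y,Y')$ and the same value of $\alpha^2+\alpha'^2$. Its value of
$|\alpha^2-\alpha'^2|$ is the left-hand side above. Since
$\sqrt{\alpha^2+\alpha'^2}\le\alpha+\alpha'$, it follows that
\begin{equation}
\label{eq:two_samples}
\mathbb{P}\{|\alpha-\alpha'|>30\Lambda\text{ for some }v\}\le2e^{-u}.
\end{equation}

For a fixed $v$, the variables $(Y'v)_i^2$ are independent and lie in $[0,1]$, so
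\[
\mu^2\,\E(\alpha'-\mu)^2\le\E(\alpha'^2-\mu^2)^2
=\sum_{i=1}^m\Var\bigl((Y'v)_i^2\bigr)\le\mu^2.
\]
Hence $\E(\alpha'-\mu)^2\le1$; this is also true for $\mu=0$, since then
$\alpha'=0$ almost surely. By Markov's inequality, $|\alpha'-\mu|\le2\le\Lambda$
with probability at least $3/4$.

Now suppose that a realization of $Y$ has $|\alpha-\mu|>31\Lambda$ for some $v$.
Using this $v$, we see that the event in \eqref{eq:two_samples} has conditional
probability at least $3/4$. Such realizations therefore have probability at most
$\frac43\cdot2e^{-u}\le3e^{-u}$.
\end{proof}

\section{Compressive spectral collocation}
\label{sec:method}

We recall the setting of \cite{B18}. The equation is
$-\nabla\cdot(\eta\nabla w)=F$ in $\Omega=(0,1)^d$, with $w=0$ on
$\partial\Omega$ and diffusion coefficient $\eta\in C^1(\overline\Omega)$.

\subsection{The spectral basis and the collocation grid}

Fix $n\in\mathbb{N}$ and let $N:=n^d$. For $j,q\in[n]^d$, the basis functions and
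the grid points are
\[
\psi_j(t):=\Bigl(\frac{2}{n+1}\Bigr)^{d/2}\frac{1}{\pi^2\|j\|_2^2}
\prod_{k=1}^d\sin(\pi j_kt_k),\qquad t^q:=\frac{q}{n+1}.
\]
The full collocation matrix $B\in\mathbb{R}^{N\times N}$, whose overall sign plays
no role, has entries
\begin{equation}
\label{eq:B}
B_{qj}:=[\nabla\cdot(\eta\nabla\psi_j)](t^q).
\end{equation}

\subsection{The compressive approach}

Let $\tau_1,\ldots,\tau_m$ be independent and uniform on $[n]^d$. The compressive
collocation matrix $A\in\mathbb{R}^{m\times N}$ consists of the corresponding
rescaled rows,
\begin{equation}
\label{eq:A}
A_{ij}:=\sqrt{N/m}\;B_{\tau_i,j}.
\end{equation}
Its rows are independent, and $\E\|Av\|_2^2=\|Bv\|_2^2$ for every
$v\in\mathbb{R}^N$.

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Restricted isometry property}

We can now state and prove the main theorem of \cite{B18}.

\begin{theorem}
\label{thm:main}
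There is a universal constant $C>0$ with the following property. Let
$d,n,s\in\mathbb{N}$ with $s\le N=n^d$, and let $\eta\in C^1(\overline\Omega)$
satisfy
\begin{equation}
\label{eq:eta}
\eta_{\min}:=\min_{\overline\Omega}\eta>0,\qquad
\|\eta\|_{L^\infty(\Omega)}\sum_{k=1}^d\|\partial_k\eta\|_{L^\infty(\Omega)}
<\frac\pi2\,\eta_{\min}^2.
\end{equation}
Define
\begin{align*}
r&:=\eta_{\min}^2-\frac2\pi\|\eta\|_{L^\infty(\Omega)}
\sum_{k=1}^d\|\partial_k\eta\|_{L^\infty(\Omega)},\\
R&:=\Bigl(\|\eta\|_{L^\infty(\Omega)}
+\frac1\pi\sum_{k=1}^d\|\partial_k\eta\|_{L^\infty(\Omega)}\Bigr)^2.
\end{align*}
Then the matrix \eqref{eq:B} satisfies
$r\le\lambda_{\min}(B^TB)\le\lambda_{\max}(B^TB)\le R$. Moreover, let
$1-r/R<\delta<1$ and suppose that
\[
m\ge\widetilde C\,s\ln^3(s)\ln(N),\qquad s\ge\widetilde C\ln(N),\qquad
\text{where }\ \widetilde C:=C\,2^d\Bigl(\delta-\Bigl(1-\frac rR\Bigr)\Bigr)^{-2}.
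\]
Then, with probability at least $1-N^{-\ln^3(s)}$, the matrix $A/\sqrt R$, with
$A$ as in \eqref{eq:A}, has the restricted isometry property of order $s$ and
constant $\delta$.
\end{theorem}

\begin{proof}
\emph{The full matrix.} We use the same splitting of $B$ as \cite{B18}. Put
$\eta_{\max}:=\|\eta\|_{L^\infty(\Omega)}$ and
$\beta:=\frac1\pi\sum_k\|\partial_k\eta\|_{L^\infty(\Omega)}$. Then
$r=\eta_{\min}^2-2\eta_{\max}\beta$ and $R=(\eta_{\max}+\beta)^2$, and
\eqref{eq:eta} gives $\beta<\eta_{\min}$.

Let $S_n$ and $C_n$ be the $n\times n$ matrices with entries
$\sqrt{2/(n+1)}\,\sin\frac{\pi qj}{n+1}$ and
$\sqrt{2/(n+1)}\,\cos\frac{\pi qj}{n+1}$, where $q,j\in[n]$. If $q$ is allowed to
run over the full period $-n,\ldots,n+1$, the columns of either matrix become
orthogonal, with squared norm $2$. The rows $q$ and $-q$ agree up to sign, and
the sines vanish at $q=0$ and $q=n+1$. Hence $S_n$ is orthogonal and $C_n$ has
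operator norm at most $1$.

Let $U_0$ be the $d$-fold Kronecker power of $S_n$, and let $U_k$ be the same
product with $C_n$ as its $k$-th factor. By the product rule,
\begin{equation}
\label{eq:split}
B=-\diag\bigl(\eta(t^q)\bigr)\,U_0
+\sum_{k=1}^d\diag\bigl(\partial_k\eta(t^q)\bigr)\,U_k\,
\diag\Bigl(\frac{j_k}{\pi\|j\|_2^2}\Bigr).
\end{equation}
The singular values of the first term lie in $[\eta_{\min},\eta_{\max}]$. The sum
has operator norm at most $\beta$, because $j_k\le\|j\|_2^2$. So the singular
values of $B$ lie in $[\eta_{\min}-\beta,\eta_{\max}+\beta]$. As
$(\eta_{\min}-\beta)^2\ge r$, this proves the spectral bounds. The entries of
$U_0,\ldots,U_d$ are at most $\sqrt{2^d/N}$ in modulus, so \eqref{eq:split} also
gives $|B_{qj}|\le\sqrt{2^dR/N}$.

\emph{The compressive matrix.} By the last bound, $Y:=\sqrt{m/(2^dR)}\,A$ has
entries in $[-1,1]$. Apply Theorem~\ref{thm:sampling} with
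$u=\ln^3(s)\ln(N)+\ln3$. With probability at least $1-N^{-\ln^3(s)}$, every
$s$-sparse unit vector $v$ satisfies
\begin{equation}
\label{eq:rho}
\Bigl|\frac{\|Av\|_2}{\sqrt R}-\frac{\|Bv\|_2}{\sqrt R}\Bigr|
\le\rho:=31\sqrt{\frac{2^ds\Lambda^2}{m}}.
\end{equation}
Let $\varepsilon:=\delta-(1-r/R)\in(0,\delta]$. We check below that
$\rho\le\varepsilon/3$. Since $r/R\le\|Bv\|_2^2/R\le1$, the squares of the two
terms in \eqref{eq:rho} then differ by at most $\rho(2+\rho)\le\varepsilon$.
Therefore
\[
1-\delta=\frac rR-\varepsilon\le\frac{\|Av\|_2^2}{R}\le1+\varepsilon\le1+\delta.
\]

\emph{The bound on $\rho$.} We take $C=10^8$, with no attempt at optimization.
For $N=1$ the probability claim is empty, so let $N\ge2$. Set
$m_0:=\widetilde Cs\ln^3(s)\ln(N)\le m$. The hypothesis $s\ge\widetilde C\ln(N)$
gives $C\le s\le m_0\le s^5$. In particular, $L\le10\ln(m)$ and
$u\le2\ln^3(s)\ln(N)$. As $\ln^2(t)/t$ decreases for $t\ge e^2$,
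\[
\frac{\Lambda^2}{m}\le\frac{100\ln^2(m_0)\ln(2N)+u}{m_0}
\le\frac{5002\ln^3(s)\ln(N)}{m_0}=\frac{5002\,\varepsilon^2}{C\,2^ds}.
\]
Thus $\rho\le31\sqrt{5002/C}\;\varepsilon\le\varepsilon/3$.
\end{proof}

\subsection{A sharper sampling rate}
\label{sec:sharper}

The proof of Theorem~\ref{thm:main} is complete. Its last computation has a
logarithm to spare, so the theorem also holds with $\ln^2(s)$ in place of
$\ln^3(s)$, in both the bound on $m$ and the failure probability.

One more logarithm can be saved by changing only the choice of the vectors
$g^\ell$. We construct them by multiplicative updates, an approach to covering
numbers found in \cite{Z}. The idea of keeping one potential across all scales
and counting the update histories is due to Burstein, Iosevich, and Krause
\cite{BIK1,BIK2}. Lemma~\ref{lem:block} lets us use it while retaining the factor
$\varepsilon^{-2}$.

\begin{proposition}
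\label{prop:sharper}
Lemma~\ref{lem:signs} and Theorem~\ref{thm:sampling} remain true with $\Lambda$
replaced by $\Lambda_*:=\sqrt{2L\ln(2N)+u}$.
\end{proposition}

\begin{proof}
Let $f=\sum_jx_jy^j\in\mathcal{F}$. We maintain a probability vector $p$ on
$[2N]$, initially uniform, and set $g=\sum_jp_jy^j$. In round
$\ell=1,\ldots,L$, we repeat the following update as long as some coordinate has
$|f_i-g_i|>2^{-\ell-1}$. Take the first such $i$, put
$\theta=2^{-\ell-1}\sign(f_i-g_i)$, multiply each $p_j$ by $e^{\theta y^j_i}$,
and normalize.

Hoeffding's lemma \cite{H} states that
$\ln\E e^{\theta Z}\le\theta\,\E Z+\theta^2/2$ whenever $|Z|\le1$. So an update
changes the relative entropy $\sum_jx_j\ln(x_j/p_j)$ by
\[
\ln\Bigl(\sum_jp_je^{\theta y^j_i}\Bigr)-\theta f_i
\le\theta(g_i-f_i)+\frac{\theta^2}{2}\le-\frac{4^{-\ell}}{8}.
\]
The relative entropy is nonnegative and is initially at most $\ln(2N)$. Hence the
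numbers $n_\ell$ of updates in the rounds satisfy
$\sum_\ell4^{-\ell}n_\ell\le8\ln(2N)$. Round $\ell$ thus ends, with a vector
$g=g^\ell$ satisfying \eqref{eq:approx}. Define $I_\ell$ and $J$ from these
vectors as before.

Record each update by the letter $(i,\sign\theta)$, and the end of each round by
a stop letter. The alphabet has $2m+1$ letters. The word $\omega_\ell$ written by
the end of round $\ell$ determines $\ell$ and $I_\ell$ without reference to $f$.
The lengths of these words satisfy
\[
\sum_{\ell=1}^L4^{-\ell}|\omega_\ell|
\le\frac43\sum_{\ell=1}^L4^{-\ell}(n_\ell+1)\le12\ln(2N).
\]
For every word $\omega$ that arises in this way from some $f$, apply
Lemma~\ref{lem:block} to its level and its set, with $z=L|\omega|/2+u$. Since
$e^{L/2}\ge3(2m+1)$, the total failure probability is at most
$2e^{-u}\sum_{k\ge1}3^{-k}=e^{-u}$. Outside the failure event, the
Cauchy--Schwarz inequality gives
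\[
\Bigl|\sum_{i=1}^m\sigma_if_i^2\Bigr|
\le2\|f\|_2+10\|f\|_2\sqrt{7L\ln(2N)+u}\le21\Lambda_*\|f\|_2,
\]
because $\Lambda_*\ge2$. The proof of Theorem~\ref{thm:sampling} is unchanged.
\end{proof}

Now repeat the proof of Theorem~\ref{thm:main} with $u=\ln(s)\ln(N)+\ln3$ and
$m_0=\widetilde Cs\ln(s)\ln(N)$. For $m\ge m_0$, the last computation becomes
$\Lambda_*^2/m\le202\ln(s)\ln(N)/m_0$. Under the other hypotheses of that
theorem, $m\ge\widetilde Cs\ln(s)\ln(N)$ collocation points therefore give the
restricted isometry property with probability at least $1-N^{-\ln(s)}$.

\section{Conclusions}
\label{sec:conclusions}

We have derived the restricted isometry theorem of \cite{B18} from Hoeffding's
inequality. Approximation enters only to sort coordinates up to a factor of four.
All finer accuracy comes from the exact identity $f_i^2=\E[a_ib_i]$.

The differential operator enters only through the singular values and the largest
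entry of $B$. The same proof therefore applies to any collocation scheme for
which these quantities can be bounded. We have not addressed whether condition
\eqref{eq:eta} can be substantially weakened, a question raised in \cite{B18}.

\end{document}
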